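\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\Risk}{\mathcal L}
\newcommand{\R}{\mathcal R^*}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newtcolorbox{takeaway}{colback=black!4,colframe=black!55,boxrule=0.7pt,arc=2mm}

\title{\textbf{Finite-Budget Capability Retention:\\
Integer Anchors and Explicit Reversal}}
\author{Claude}
\date{Autonomous unpublished manuscript}

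\begin{document}
\maketitle

\begin{abstract}
An upgraded LLM system can gain capability in principle and still lose to its
predecessor at a fixed budget. Liu's retention theorem says when this happens:
the successor is at least as good on every bounded-loss task if and only if its
closed convex envelope of affordable policies contains the predecessor's. The
original proof cites strict convex separation, which carries the whole
difficulty. We prove the full theorem from the definitions. Given a lost policy
$d$, take the largest integer $n$ for which some $p$ in the successor's envelope
has $\|p-d\|^2\le4/n$, in the norm weighted by the workload. Expanding one
square, familiar from the analysis of the perceptron, shows that the loss
$1+p-d$ reverses the ranking by at least $1/n$. The argument needs no
compactness, nearest point, limit, or iteration. The same lines apply to
arbitrary workload spaces and show that zero--one loss detects every failure of
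retention.
\end{abstract}

\section{Retention as a witness-construction problem}
\label{sec:intro}

New tools, evidence, or memory can widen what a system is able to do while making
an old policy too expensive to run. The main theorem of Liu
\cite[Theorem~4]{liu} identifies the losses of capability that a task can
detect. They are the policies that fall outside the closed convex hull of what
the successor can afford.

One direction is immediate, since a minimizer cannot be hurt by having more
options. The work lies in the other direction, where a missing policy must be
turned into a task on which the successor does worse. Two questions arise: how
little is needed to prove that such a task exists, and what is its loss
function?

The proof in \cite{liu} takes a linear functional from the separation theorem and
then converts it into a loss. We build the loss directly:
\begin{equation}
\boxed{\text{one largest integer}}
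\ \longrightarrow\
\boxed{\text{one expanded square}}
\ \longrightarrow\
\boxed{\ell=1+p-d}.
\end{equation}

There are three linked results. The first and principal one is a short,
self-contained proof of the retention theorem with all its clauses
(Theorem~\ref{thm:main}). Second, the proof never uses finite dimension, so it
extends to every workload space; a change of target makes the witness a
classification task (Corollary~\ref{cor:open}). Third, the retention theorem
implies strict separation (Proposition~\ref{prop:sep}), so a fair comparison of
proofs must count the proof of separation. The quadratic estimate we use is
classical \cite{blackwell56,novikoff}, and Moran et al.\ \cite{moran} have
already iterated it to prove separation. The simplification here is a choice of
$p$ for which one application suffices.

\section{Decision classes and their envelopes}
\label{sec:setting}

Let $\X$ and $\A$ be nonempty finite sets of task states and actions. A policy,
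or \emph{kernel}, $e$ assigns a probability distribution $e(\cdot\mid x)$ on $\A$
to each $x\in\X$. A \emph{bounded task} consists of a target space $\Y$, a law
$Q$ for $(X,Y)$ on $\X\times\Y$, and a bounded measurable loss
$\ell:\A\times\Y\to[0,\infty)$. Its \emph{workload} is the law of $X$. With the
task understood, the risk of a kernel and the risk floor of a nonempty class $B$
of kernels are
\begin{equation}
\Risk(e):=\E_Q\sum_{a}e(a\mid X)\,\ell(a,Y),
\qquad
\R(B):=\inf_{e\in B}\Risk(e).
\end{equation}
The \emph{envelope} $\widehat B$ is the closed convex hull of $B$ in
$\mathbb R^{\X\times\A}$. Its elements are again kernels.

\begin{definition}[Structural and affordable classes, after \cite{liu}]
A structure $\J$ determines a nonempty class $\D_{\J}$ of kernels. A realization
profile $M$ assigns them costs $c_{\J,M}$ in an ordered resource space. The class
affordable at budget $s$ is
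\[
\F_s(\J,M):=\{e\in\D_{\J}:c_{\J,M}(e)\preceq s\}.
\]
For a predecessor $(\J_1,M_1)$ and a successor $(\J_2,M_2)$, write
$\D_i:=\D_{\J_i}$ and $\F_i:=\F_s(\J_i,M_i)$.
\end{definition}

As in \cite{liu}, systems are compared at budgets where both $\F_i$ are nonempty.
Nothing else is assumed about these classes, and their risk floors need not be
attained. We call $\R(\D_i)$ the terminal risk and $\R(\F_i)$ the risk at
budget~$s$.

A workload $q$ supplies the only geometry we use:
\begin{equation}
\langle u,v\rangle:=\E_{X\sim q}\sum_a u(a\mid X)\,v(a\mid X),
\qquad
\|u\|^2:=\langle u,u\rangle .
\label{eq:inner}
\end{equation}
Any two kernels satisfy $(e-d)^2\le e+d$ entry by entry, and their rows sum to
one. Hence
\begin{equation}
\|e-d\|^2\le2.
\label{eq:diam}
\end{equation}

\section{Reversal from one integer}
\label{sec:reversal}

\subsection{Retention at a common budget}

The following statement is Liu's theorem in full. Part (ii) also records the
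range of the loss that our proof produces.

\begin{theorem}[Finite-budget capability retention \cite{liu}]
\label{thm:main}
Let $\X$ and $\A$ be finite, and compare two deployed systems at one budget $s$.
\begin{enumerate}
\item[(i)] $\widehat\F_1\subseteq\widehat\F_2$ if and only if
$\R(\F_2)\le\R(\F_1)$ on every bounded task with a finite target space and a
full-support workload.
\item[(ii)] If $\widehat\F_1\nsubseteq\widehat\F_2$, then for each full-support
$q$ there is a task with workload $q$, a finite target space, and a loss with
values in $[0,2]$, on which $\R(\F_2)>\R(\F_1)$.
\item[(iii)] If in case (ii) also $\widehat\D_1\subseteq\widehat\D_2$, then
$\R(\D_2)\le\R(\D_1)$ on every bounded task, although the successor is strictly
worse at budget $s$ on the task from (ii).
\end{enumerate}
\end{theorem}
\noindent The proof is in \hyperref[app:proofs]{Appendix Module I}.

\paragraph{The integer anchor.}
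Fix a lost policy $d\in\widehat\F_1\setminus\widehat\F_2$. Among the balls around
$d$ with squared radii $4/1,4/2,4/3,\ldots$, there is a last one that meets
$\widehat\F_2$. Let $n$ be its index, and call any point $p$ of the intersection
an \emph{anchor}. Mixing a successor policy $e$ into $p$ with weight $1/(n+1)$
keeps us in $\widehat\F_2$, so the mixture lies outside the next ball. Writing
this out gives $\langle p-d,e-d\rangle>1/n$. The left side is the excess risk of
$e$ over $d$ under the loss $1+p-d$.

\begin{takeaway}
\textbf{One integer does three jobs.} It sets the accuracy $4/n$ of the anchor,
the mixing weight $1/(n+1)$, and the reversal margin $1/n$.
\end{takeaway}

An anchor need not be a nearest point. Take one state and two actions, and
identify a kernel with its probability $t$ of action $1$. If $d$ is $t=0$ and
$\widehat\F_2=[2/3,1]$, then $n=4$ and every $t\in[2/3,1/\sqrt2]$ is an anchor.
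Each gives a reversing loss, with $\ell(0)=1-t$ and $\ell(1)=1+t$.

\subsection{Arbitrary workloads and zero--one loss}

Now let $(\X,\Sigma,q)$ be any probability space, let $|\A|=k<\infty$, and
require kernels to be measurable. Take $\widehat B$ to be the closure of the
convex hull of $B$, among kernels, under workload-average total variation
\[
\TV_q(d,e):=\tfrac12\,\E_{X\sim q}\sum_a|d(a\mid X)-e(a\mid X)|.
\]
Such envelopes can fail to be compact, but anchors still exist.

\begin{corollary}[Classification witnesses on every workload]
\label{cor:open}
Let $B_1,B_2$ be nonempty classes of kernels. If
$\widehat B_1\subseteq\widehat B_2$, then $\R(B_2)\le\R(B_1)$ on every bounded
task with workload $q$. Otherwise, let $d\in\widehat B_1\setminus\widehat B_2$,
and let $\Delta>0$ be its $\TV_q$-distance from $\widehat B_2$. Then some task
with workload $q$, target space $\A$, and zero--one loss has
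\[
\R(B_2)\ge\R(B_1)+(\Delta/k)^2 .
\]
\end{corollary}
\noindent The proof is in \hyperref[app:proofs]{Appendix Module I}.

\paragraph{Evaluation interpretation.}
An evaluator may fix the workload and score by accuracy alone. Varying only the
conditional distribution of the correct label exposes every failure of retention.

\subsection{Why separation must be counted}

\begin{proposition}[Retention contains separation]
\label{prop:sep}
The one-state case of Theorem~\ref{thm:main}(ii) implies the following. If
$K\subset\mathbb R^m$ is nonempty, closed, bounded, and convex, and $z\notin K$,
then some affine function $f$ satisfies $f(z)<\inf_K f$.
\end{proposition}
\noindent The proof is in \hyperref[app:proofs]{Appendix Module I}.

This is the separation statement invoked in \cite{liu}. Citing it therefore
assumes the hard direction of Theorem~\ref{thm:main} in other coordinates.

\section{Related work}

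The relevant literature covers comparison of experiments \cite{blackwell53,lecam}
and its recent constrained and set-valued forms \cite{liu,vanrooyen,wang};
separation by nearest points \cite{vnm,kalantari}; and quadratic progress
estimates for approachability, the perceptron, and greedy approximation
\cite{blackwell56,novikoff,frankwolfe,jones,bach,mirrokni}. The closest argument
is the perceptron proof of separation in \cite[Section~4]{moran}.
\hyperref[app:position]{Appendix Module II}, placed after the proofs, compares
these routes step by step and records what is borrowed.

\section{Conclusion}

The retention theorem follows from linearity of risk and one expansion of a
square. Measuring closeness on the discrete scale $4/n$ makes an optimal choice
exist without compactness, and that choice yields a strict margin in a single
step. Weighting the norm by the workload lets us read the reversing loss directly
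from the two policies involved.

\clearpage
\appendix

\section*{Module I. Complete proofs}
\phantomsection\label{app:proofs}

\section{Proof of the retention theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Inclusion gives dominance.} On any bounded task, $\Risk$ is linear in the
finitely many entries of the kernel. So the kernels $e$ with $\Risk(e)\ge\R(B)$
form a closed convex set containing $B$, which gives $\R(\widehat B)=\R(B)$. A
larger envelope therefore has a weakly lower risk floor. This proves the forward
implication of (i) and the terminal inequality in (iii).

\smallskip
\emph{Noninclusion gives reversal.} Fix a full-support $q$ and
$d\in\widehat\F_1\setminus\widehat\F_2$. Let $n$ be the largest positive integer
for which some $p\in\widehat\F_2$ satisfies
\[
\|p-d\|^2\le 4/n ,
\]
and fix such a $p$. This integer exists: $n=1$ qualifies by \eqref{eq:diam}, and
large $n$ do not, because $\widehat\F_2$ is closed and $\min_xq(x)>0$.

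For each $e\in\widehat\F_2$, the mixture $(np+e)/(n+1)$ lies in $\widehat\F_2$,
so its squared distance from $d$ exceeds $4/(n+1)$. Multiply by $(n+1)^2$,
expand, and use \eqref{eq:diam}:
\begin{equation}
4(n+1)<\|n(p-d)+(e-d)\|^2\le 4n+2n\langle p-d,\,e-d\rangle+2 .
\label{eq:square}
\end{equation}
Thus $\langle p-d,e-d\rangle>1/n$. Now take $Y=X\sim q$ and
\[
\ell(a,x):=1+p(a\mid x)-d(a\mid x)\in[0,2].
\]
Then $\Risk(e)-\Risk(d)=\langle p-d,e-d\rangle>1/n$ for all $e\in\widehat\F_2$.
Since $d\in\widehat\F_1$,
\[
\R(\F_2)\ \ge\ \Risk(d)+\tfrac1n\ \ge\ \R(\F_1)+\tfrac1n .
\]
This proves (ii) and completes (iii). Taking $q$ uniform gives the converse
in (i).
\end{proof}

\section{Proofs of the two consequences}

\begin{proof}[Proof of Corollary~\ref{cor:open}]
If $0\le\ell\le L$ and the workload is $q$, then $\Risk$ is linear and
$|\Risk(e)-\Risk(e')|\le L\TV_q(e,e')$. Hence $\R(\widehat B)=\R(B)$ as before,
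and inclusion gives dominance.

For the second claim, \eqref{eq:inner} and \eqref{eq:diam} apply as written, and
$\widehat B_2$ is convex because $\TV_q$ comes from a seminorm. By
Cauchy--Schwarz, each $p\in\widehat B_2$ satisfies
\[
2\Delta\le2\TV_q(p,d)\le\sqrt k\,\|p-d\|.
\]
So there is a largest positive integer $n$ with $\|p-d\|^2\le4/n$ for some
$p\in\widehat B_2$, and $n\le k/\Delta^2$. For this $n$ and $p$, the computation
\eqref{eq:square} gives $\langle p-d,e-d\rangle>1/n$ for all $e\in\widehat B_2$.

Draw $X\sim q$, and draw a label $Y\in\A$ with probabilities
\[
Q(Y=a\mid X=x):=\frac{1+d(a\mid x)-p(a\mid x)}{k}.
\]
These are nonnegative and sum to one. Under zero--one loss, every kernel $e$ has
risk
\[
\Risk(e)=1-\frac1k+\frac1k\langle p-d,e\rangle .
\]
Therefore $\R(B_2)\ge\Risk(d)+1/(kn)\ge\R(B_1)+(\Delta/k)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
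For small $\varepsilon>0$, the injective affine map
\[
T(v):=\tfrac1{m+1}(1,\ldots,1)
+\varepsilon\bigl(v_1,\ldots,v_m,\,-v_1-\cdots-v_m\bigr)
\]
sends the bounded set $K\cup\{z\}$ into the probability simplex on $m+1$ actions.
Use one task state, let $\D_1=\{T(z)\}$ and $\D_2=T(K)$, and give every policy
cost $s$. Then $\F_i=\D_i$, both classes are closed and convex, and
$T(z)\notin T(K)$. If $\Risk$ is the risk on the task from
Theorem~\ref{thm:main}(ii), then $f=\Risk\circ T$ is affine and $f(z)<\inf_Kf$.
\end{proof}

\section*{Module II. Earlier proofs and attribution}
\phantomsection\label{app:position}

\section{Comparison with the nearest arguments}

\subsection{Neighboring proofs}

\paragraph{The original proof and nearest-point separation.}
The proof in \cite{liu} is brief on the page because it cites separation.
Completed by the standard nearest-point argument \cite{vnm}, its hard direction
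has four steps.
\begin{enumerate}
\item The envelope is compact, so the extreme value theorem gives a point $p$
nearest to $d$.
\item Expanding $\|p-d+t(e-p)\|^2\ge\|p-d\|^2$, dividing by $t$, and letting
$t\downarrow0$ gives $\langle p-d,e-p\rangle\ge0$.
\item Adding $\|p-d\|^2$ turns this into strict separation from $d$.
\item The functional is divided by the workload, shifted state by state, and
rescaled to become a loss.
\end{enumerate}
Our proof replaces step~1 by the fact that a nonempty bounded set of integers has
a maximum. It replaces steps~2 and~3 by the single line \eqref{eq:square}. The
weighted norm reduces step~4 to adding the constant $1$. This last shortcut is
also available to the nearest-point proof, but the attained minimum and the limit
would remain. By contrast, the derivation of \eqref{eq:square} is valid even over
the rationals, where nearest points need not exist. The price is a constant that
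the theorem does not involve: if $\delta$ is the distance from $d$ to
$\widehat\F_2$, an anchor guarantees the margin $1/n\ge\delta^2/4$, and an exact
nearest point guarantees $\delta^2$.

\paragraph{Perceptron and greedy arguments.}
The expansion in \eqref{eq:square} is the one-step estimate behind Blackwell's
approachability theorem \cite{blackwell56} and Novikoff's perceptron bound
\cite{novikoff}. It also drives conditional-gradient and greedy approximation
\cite{frankwolfe,jones}, including herding, whose step size is $1/(n+1)$
\cite{bach}. Mirrokni et al.\ \cite{mirrokni} review the related history of the
approximate Carath\'eodory theorem. Moran, Nachum, Panasoff, and Yehudayoff
\cite[Lemma~4.2]{moran} derive separation from the perceptron. That route builds
a sequence of iterates, carries a norm bound along it, and distinguishes cases
according to whether the algorithm stops in time. Maximizing $n$ over the whole
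envelope removes the sequence, the induction, and the case distinction. Their
argument does deliver something ours does not, namely a sparse separating vector.
Kalantari \cite{kalantari} also gives a separation algorithm; the duality theorem
behind it is proved from an attained closest pair.

\paragraph{Comparison of experiments.}
Characterizing an inclusion by performance on all decision problems goes back to
Blackwell \cite{blackwell53}, and its quantitative form to Le Cam \cite{lecam}.
Wang \cite{wang} gives a closed-convex-hull criterion for comparing sets of
information sources. Van Rooyen \cite{vanrooyen} treats constrained decision
rules by means of the minimax theorem. Corollary~\ref{cor:open} belongs to this
tradition and could also be derived from the Hilbert projection theorem. The
anchor argument reaches it without that tool.

\subsection{Attribution map}

\begin{center}
\small
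\begin{tabularx}{\textwidth}{@{}XX@{}}
\toprule
Ingredient & Origin\\
\midrule
Theorem~\ref{thm:main}, its easy direction, and the target $Y=X$
& Liu \cite{liu}\\
A difference $p-d$ as the separating direction
& Classical \cite{vnm}\\
The one-step quadratic estimate
& Blackwell \cite{blackwell56}, Novikoff \cite{novikoff}\\
Separation by iterating that estimate
& Moran et al.\ \cite{moran}\\
The largest-integer anchor in place of projection or iteration
& This paper\\
The loss $1+p-d$ and the label law $(1+d-p)/k$ as witnesses
& This paper\\
\bottomrule
\end{tabularx}
\end{center}

We know of no earlier proof in this form. The claim made for it is that it uses
fewer steps and fewer prerequisites than the complete proofs above. We do not
claim a new inequality or a new separation theorem.

\end{document}
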